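\documentclass[12pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\QJB}{\bar Q^{\mathrm{JB}}}
\newcommand{\QTB}{\bar Q^{\mathrm{TB}}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{Bounding the FDP given the number of discoveries in target-decoy competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Target-decoy competition (TDC) and the knockoff filter control the false discovery rate (FDR), and several methods add an upper prediction bound on the false discovery proportion (FDP). The confidence of such a bound is itself an average over all the lists that might have been reported. We ask, for competition with a single decoy, what can be guaranteed given the outcome that was observed. Under the competition assumption alone, a nonrandomized bound that is valid given the number of discoveries must equal one whenever the cutoff is interior. If the hypotheses are independent, and the probability of a decoy win is at most $1/2$ and nondecreasing down the ranking, we construct a bound, TDC-JB, that has this validity in finite samples. It measures the effect of selection by the jump in the decoy rate at the cutoff. In smooth models with $m$ hypotheses and of order $m$ discoveries, and at confidence above $1/2$, TDC-JB tracks the true FDP even among runs with atypically many discoveries, where the coverage of the bounds of Ebadi et al.\ tends to zero. Its median excess over the FDR level is of order $m^{-1/3}$, and both the rate and the constant are optimal. In the same models we also find the asymptotically best bounds given a rounded cutoff and given the whole list.
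\end{abstract}

\section{Introduction}

A procedure that tests $m$ null hypotheses produces a list of discoveries, and the fraction of true nulls in that list is its false discovery proportion (FDP). The FDP is not observed, so the usual practice is to control its expectation, the false discovery rate (FDR) \cite{BH}.

Target-decoy competition (TDC) \cite{EG,He} and the knockoff filter \cite{BC} do this without p-values. Each hypothesis has a target score and a decoy score, whose competition yields a winning score and a label: $L_i=1$ for a target win and $L_i=-1$ for a decoy win. The labels of the true nulls are independent fair coins. Order the hypotheses by decreasing winning score, and let $T_k$, $D_k$ and $V_k$ count the target wins, the decoy wins and the true null target wins among the top $k$. At level $\alpha\in(0,1)$, TDC reports the target wins up to the cutoff
\begin{equation}\label{eq:K}
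K=\max\{k\le m: D_k+1\le\alpha T_k\},\qquad \max\emptyset=0 .
\end{equation}
We write $T,D,V$ for the counts at $k=K$, so the FDP is $Q=V/(T\vee1)$.

Ebadi et al.\ \cite{Ebadi} argued that an average is not enough for a scientist who has one dataset and one list. Their procedures TDC-UB and TDC-SB attach to TDC's list a bound $\bar Q$ with $P(Q>\bar Q)\le\gamma$, which is typically tighter than that of Katsevich and Ramdas \cite{KR}. Bounds with the same type of guarantee were obtained through closed testing \cite{LMG}, through uniform martingale inequalities \cite{Meah}, and for conformal p-values \cite{SJC}. Luo et al.\ \cite{Luo} control the FDP at a prescribed level.

These guarantees are again averages, taken over runs that report few discoveries and runs that report many. The scientist knows which kind of run occurred. Moreover, the number of discoveries often decides whether an experiment is kept, repeated or published, and one way to obtain many discoveries is to see fewer decoy wins than expected. That is exactly when the decoys understate the FDP. If the chance $\pi$ of a run being kept were known, one could replace $\gamma$ with $\gamma\pi$, but it rarely is. Our goal is therefore a bound that satisfies
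\begin{equation}\label{eq:goal}
P(Q>\bar Q\mid T)\le\gamma .
\end{equation}

We first show that the competition assumption alone allows no useful solution of \eqref{eq:goal} (Theorem~\ref{thm:imp}). TDC stops where $D+1=\lfloor\alpha T\rfloor$, so once $T$ is given the decoy count carries no further information.

Our main result is that \eqref{eq:goal} becomes attainable, without changing TDC's list, in \emph{monotone} models. In these models the hypotheses are independent, and the probability of a decoy win is at most $1/2$ and does not decrease down the ranking. Conditioning on $T$ rescales the odds of all decoy wins above the cutoff by one unknown factor, and it cannot suppress decoy wins below the cutoff. The factor therefore shows up as a jump in the decoy rate, and roughly
\[
V\approx D\times\frac{\text{odds of a decoy win just below the cutoff}}{\text{odds of a decoy win just above the cutoff}} .
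\]
Our ``jump bound'', TDC-JB, turns this into a bound that satisfies \eqref{eq:goal} in every monotone model (Theorem~\ref{thm:valid}).

We study its size, for $\gamma<1/2$, in smooth monotone models with of order $m$ discoveries, which we call regular. Among runs with atypically many discoveries, TDC-JB converges to the true FDP, while the coverage of TDC-UB and TDC-SB tends to zero (Theorem~\ref{thm:track}). Over all runs its median exceeds $\alpha$ by an explicit constant times $m^{-1/3}$, although the FDP itself fluctuates only by $m^{-1/2}$. No bound that satisfies \eqref{eq:goal} in all monotone models has a better rate or a better constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Table~\ref{tab} places this between our results for coarser and for finer conditioning.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Validity given & Assumption & Best bound & Theorem\\
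\hline
the cutoff to within $w$, $1\ll w\ll\sqrt m$ & competition & $\alpha+{}$order $1/w$ & \ref{thm:TB}\\
the number of discoveries & competition & $1$ & \ref{thm:imp}\\
the number of discoveries & monotone & $\alpha+{}$order $m^{-1/3}$ & \ref{thm:valid}, \ref{thm:upper}, \ref{thm:lower}\\
the list of discoveries & monotone & local FDR at the cutoff & \ref{thm:list}\\
\hline
\end{tabular}
\caption{The asymptotic size, in regular models, of the best bound that is conditionally valid in finite samples under the stated assumption.\label{tab}}
\end{table}

To our knowledge \eqref{eq:goal} has not been studied before, but there are related guarantees. Chi and Tan \cite{CT} condition on making at least one discovery. Roquain and Villers \cite{RV} compute the law of the FDP given the number of rejections when the p-value distribution is known. Perrot-Dock\`es et al.\ \cite{PD} give posterior bounds in a hidden Markov model, and Gao \cite{Gao} gives a conditional FDR guarantee for a level chosen to reach a target number of discoveries.

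We also borrow several ideas. The question parallels that of conditional coverage in predictive inference \cite{BCRT}. Detecting selection through a discontinuity is the idea of McCrary's test \cite{McC}. Triangular weights and least favorable pairs come from the theory of optimal confidence bounds for linear functionals \cite{Don,AK}, which has been applied to monotone regression discontinuity \cite{KK}. The truncation argument of Section~\ref{sec:round} is that of selective inference \cite{Lee,FST}.

\section{Conditional prediction bounds}

The winning scores are held fixed throughout. Let $X_i=1_{\{L_i=-1\}}$ and $X=(X_1,\dots,X_m)$, and let $N$ be the possibly random set of true nulls. A bound $\bar Q$ is a function of $X$ and, possibly, of independent auxiliary randomness.

\begin{Definition}
Let $M$ be a function of $X$ and let $\gamma\in(0,1)$. A bound is \emph{valid given $M$} over a class $\cP$ of distributions if $P(Q>\bar Q\mid M)\le\gamma$ almost surely for every $P\in\cP$.
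\end{Definition}

\begin{Remark}
If a run is kept with probability $s(M)$, then the error rate among the kept runs is $E[s(M)P(Q>\bar Q\mid M)]/E s(M)$. Validity given $M$ is thus equivalent to validity under every such selection. This includes keeping the run with the largest $M$ among any number of independent runs.
\end{Remark}

We use three classes.
\begin{itemize}
\item $\cC$ (competition): given $N$ and the labels outside $N$, the labels in $N$ are independent and uniform on $\{-1,1\}$.
\item $\cM\subset\cC$ (monotone): the pairs $(1_{\{i\in N\}},L_i)$ are independent, and $\delta_i=P(L_i=-1)$ satisfies $\delta_1\le\dots\le\delta_m\le1/2$.
\item $\cI\subset\cC$: hypothesis $i$ is a true null with probability $2\delta_i$, independently of the others, and false nulls are always target wins. The $\delta_i\in[0,1/2]$ need not be ordered.
\end{itemize}

\begin{Remark}
The calibrated normal mixture of \cite{Ebadi}, with null status drawn independently, lies in $\cM$. Given a winning score $s$, the odds of a decoy win are $Eg(s-Y)/g(s)$. Here $g$ is the ratio of the target density to the decoy density, and $Y$ has density proportional to $e^{sy-y^2/2}$ on $y>0$. Since $g$ is increasing and log-convex, and $Y$ increases stochastically with $s$, these odds are at most one and decrease in $s$.
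\end{Remark}

Put $\theta=\alpha/(1+\alpha)$ and $b_k=\lfloor\theta(k+1)\rfloor-1$. The condition in \eqref{eq:K} reads $D_k\le b_k$, and $b_{k+1}-b_k\in\{0,1\}$.

\begin{Lemma}\label{lem:event}
For $0<k<m$,
\[
\{K=k\}=\{D_k=b_k\}\cap E_k,\qquad E_k=\{D_i-D_k>b_i-b_k\text{ for all }k<i\le m\}.
\]
On this event $X_{k+1}=1$, $b_{k+1}=b_k$ and $D+1=\lfloor\alpha T\rfloor$.
\end{Lemma}
\begin{proof}
If $K=k$ then $b_k\le b_{k+1}<D_{k+1}\le D_k+1\le b_k+1$. Hence $D_k=b_k=b_{k+1}$ and $X_{k+1}=1$. Given $D_k=b_k$, the event $E_k$ says that no later index qualifies. Finally, $k$ qualifies and $k+1$ does not, so $D+1\le\alpha T<D+2$.
\end{proof}

It follows that $K=m\wedge(T+\lfloor\alpha T\rfloor-1)$ when $T>0$. So $T$ determines $K$, and $K$ determines $T$ unless $K=m$. We work with validity given $K$. It is implied by \eqref{eq:goal}, and it implies \eqref{eq:goal} for bounds that equal one when $K=m$.

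A model in $\cI$ is described by its odds $\omega_i=\delta_i/(1-\delta_i)\in[0,1]$, and these play two roles. First, $P(X=x)\propto\prod_i\omega_i^{x_i}$. Second, given $X$, the target wins are independently true nulls with probabilities $\omega_i$, so $\omega_i$ is the local FDR and
\begin{equation}\label{eq:post}
E(V\mid X)=\Omega:=\sum_{i\le K}(1-X_i)\omega_i,\qquad \operatorname{Var}(V\mid X)\le m .
\end{equation}
Multiplying $\omega_1,\dots,\omega_k$ by $\lambda>0$ reweights the law of $X$ by $\lambda^{D_k}$, so Lemma~\ref{lem:event} gives the following.

\begin{Corollary}\label{cor:tilt}
For $0<k<m$, multiplying $\omega_1,\dots,\omega_k$ by a common factor leaves the law of $X$ given $K=k$ unchanged, and on that event multiplies $\Omega$ by the same factor.
\end{Corollary}

\subsection{Regular models}

We measure the size of a bound in the following models. They play no part in the validity of our bounds.

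\begin{Definition}
Let $f:[0,1]\to[0,1/2]$ be nondecreasing and continuously differentiable, with $f(0)<\theta<\int_0^1f$. The convex function $\varphi(x)=\int_0^xf-\theta x$ has a unique zero $x_*\in(0,1)$. If $f'(x_*)>0$, we call the sequence of models in $\cI$ with $\delta_i=f(i/m)$ a \emph{regular model}, and we write
\[
\delta_*=f(x_*),\quad \beta=f'(x_*),\quad v=\delta_*(1-\delta_*),\quad \mu=\delta_*-\theta,\quad \ell=\frac{\delta_*}{1-\delta_*}.
\]
\end{Definition}

Here $\theta<\delta_*<1/2$. Hence $\mu>0$, and $\ell$, the limiting local FDR at the cutoff, lies in $(\alpha,1)$. Limits are taken as $m\to\infty$ with $f,\alpha,\gamma$ fixed. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z=\Phi^{-1}(1-\gamma)$.

We need three standard facts about independent Bernoulli variables. By Harris' inequality \cite{Har}, increasing events are nonnegatively correlated. By the local limit theorem (see \cite{Pit}), a sum $Z$ of such variables with variance $s^2$ satisfies
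\begin{equation}\label{eq:llt}
\sup_{j\in\mathbb Z}\big|sP(Z=j)-\phi((j-EZ)/s)\big|\le C/s
\end{equation}
for a universal constant $C$. By Hoeffding's inequality, with probability $1-O(m^{-2})$,
\begin{equation}\label{eq:hoef}
|D_{j+u}-D_j-E(D_{j+u}-D_j)|\le\sqrt{2u\log m}\qquad\text{for all } 0\le j<j+u\le m .
\end{equation}

\begin{Lemma}\label{lem:reg}
In a regular model the following hold.
\begin{enumerate}
\item[(a)] $K=mx_*+O_P(\sqrt m)$, $\ \Omega=\alpha T+O_P(\sqrt m)$, and $Q=\alpha+O_P(m^{-1/2})$.
\item[(b)] There are $c,C>0$ such that if $k<m$ and $\liminf k/m\ge x_*$, then for large $m$
\begin{equation}\label{eq:drift}
P(D_{k+u}-D_k\le b_{k+u}-b_k)\le Ce^{-cu},\qquad 1\le u\le m-k .
\end{equation}
If also $P(K=k)>0$, then $P(E_k)\ge c$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) By Kolmogorov's inequality, $D_k-ED_k$ and $\sum_{i\le k}\{(1-X_i)\omega_i-X_i\}$ are $O_P(\sqrt m)$ uniformly in $k$. We have $ED_k-b_k=m\varphi(k/m)+O(1)$, and $\varphi$ is convex with $\varphi'(x_*)=\mu>0$. This gives the first claim. The second then follows from Lemma~\ref{lem:event}, and the third from \eqref{eq:post}.

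(b) For large $m$ we have $\delta_i\ge\theta+\mu/2$ for all $i>k$, while $b_{k+u}-b_k\le\theta u+1$. Hoeffding's inequality gives \eqref{eq:drift}. Choose $r$ so that the right sides of \eqref{eq:drift} for $u>r$ sum to at most $1/2$. If $P(K=k)>0$ then $b_{k+1}=b_k$, so the first $r$ constraints of $E_k$ hold when the first $r$ labels after $k$ are decoy wins. By Harris' inequality $P(E_k)\ge\theta^r/2$.
\end{proof}

Our asymptotic lower bounds all use the following form of the Neyman--Pearson argument.

\begin{Lemma}\label{lem:NP}
Let $P$ be a regular model and let $\bar Q$ be valid given $M$ over $\cP$. For each $m$ let $P'\in\cP\cap\cI$ have odds $\omega_i'$, and let $F\subset\{T\ge1\}$ be a level set of $M$ with $P(F),P'(F)>0$. Let $G$ be an event determined by $X$, and let $q=q_m$ be a number. Suppose that
\begin{enumerate}
\item[(i)] with $\Omega'=\sum_{i\le K}(1-X_i)\omega_i'$, we have $(\Omega'-qT)/\sqrt m\to\infty$ uniformly on $F\cap G$;
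\item[(ii)] the law of $X$ under $P'(\cdot\mid F)$ has a density $\Lambda_m$ with respect to its law under $P(\cdot\mid F)$, and under the latter $\Lambda_m$ converges in distribution to $\Lambda$.
\end{enumerate}
Then $\limsup P(\bar Q\le q,\,G\mid F)$ is at most $\gamma$ if $\Lambda\equiv1$, and at most $P(\Lambda\le c)$ if $c>0$ satisfies $E(\Lambda 1_{\{\Lambda\le c\}})=\gamma$.
\end{Lemma}
\begin{proof}
Let $A=\{\bar Q\le q\}\cap G$. By (i), \eqref{eq:post} and Chebyshev's inequality, $P'(Q>q\mid X)\to1$ uniformly on $F\cap G$. Hence $\gamma\ge P'(Q>\bar Q\mid F)\ge(1-o(1))P'(A\mid F)$. Since $1_A\le1_A\Lambda_m/c+(1-\Lambda_m/c)_+$, we get
\[
\limsup P(A\mid F)\le\gamma/c+E(1-\Lambda/c)_+ .
\]
The right side equals $\gamma$ for $\Lambda\equiv1$ and $c=1$, and it equals $P(\Lambda\le c)$ in the second case.
\end{proof}

We always take $G=\{\Omega\ge\alpha T-r_m\}$ with $r_m/\sqrt m\to\infty$, so that $P(G)\to1$. Unless stated otherwise, $r_m=m^{3/5}$. A sequence of level sets of positive probability is \emph{typical} if $K-mx_*=O(\sqrt m)$ on them. A limiting inequality that holds along every typical sequence holds uniformly over $|K-mx_*|\le C\sqrt m$ for each $C$. By Lemma~\ref{lem:reg}(a) it then also holds for the unconditional probability $P(\bar Q\le q)$. We use this step without further comment.

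\subsection{Competition alone is not enough}

\begin{Theorem}\label{thm:imp}
\begin{enumerate}
\item[(a)] If $\bar Q$ is valid given $K$ over $\cC$, then $P(\bar Q<1\mid X=x)\le\gamma$ for every $x$ with $0<K(x)<m$. In particular, a nonrandomized bound is at least one at every such $x$.
\item[(b)] If $\bar Q$ is valid given $K$ over $\cI$, then in every regular model $\limsup P(\bar Q\le q)\le\gamma$ for all $q<\alpha/\ell$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) Let $k=K(x)$. Let $N$ consist of the target wins of $x$ among the top $k$, and fix all other labels as in $x$. This model is in $\cC$. In it $D_k\ge b_k$, with equality only if $X=x$. Thus $\{K=k\}=\{X=x\}$, and $Q=1$ on this event.

(b) For typical $F=\{K=k\}$, obtain $P'$ by dividing $\omega_1,\dots,\omega_k$ by $\omega_k$. By Corollary~\ref{cor:tilt}, $\Lambda_m\equiv1$ and $\Omega'=\Omega/\omega_k$. As $\omega_k\to\ell$, Lemma~\ref{lem:NP} applies.
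\end{proof}

Part (b) shows that the obstacle remains when false nulls always win: the FDP tends to $\alpha$, but no valid bound does.

\section{The jump bound}

Set $\QJB=0$ if $K=0$ and $\QJB=1$ if $K=m$. Otherwise let $\hmax=\lceil K^{3/4}\rceil$ and $\eta=\gamma/(3+\log K)$. Choose an integer window $1\le h\le\hmax\wedge(m-K)$. It may be any function of $K$ and of the labels beyond position $K+\hmax$. With the triangular weights $a_u=2(h+1-u)_+/(h(h+1))$, $u\ge1$, which sum to one, the decoy rates just above and just below the cutoff are
\[
\hat p_-=\sum_{u=1}^h a_uX_{K+1-u},\qquad \hat p_+=\sum_{u=1}^h a_uX_{K+u}.
\]

We compare these with two independent reference variables. For an integer $n\in[D,K]$, let $Y_-(n)$ be the sum of the $a_u$ over a uniformly chosen $D$-element subset of $\{1,\dots,n\}$. For $p\in[0,1/2]$, let $Y_+(p)=\sum_ua_uB_u$, with $B_u$ iid Bernoulli($p$). Let $\cR$ be the set of pairs $(n,p)$ such that
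\begin{equation}\label{eq:region}
P^*\big(Y_-(n)\ge\hat p_-\big)>\eta,\qquad
P^*\big(Y_+(p)-Y_-(n)\le\hat p_+-\hat p_-\big)>\gamma-2\eta ,
\end{equation}
where $P^*$ refers to the reference variables with the data held fixed. The set $\cR$ contains $(D,0)$. TDC-JB reports $\QJB=\bar V/T$, where
\[
\bar V=\max_{(n,p)\in\cR}\ \Big\{\text{the $1-\eta$ quantile of }\Bin\Big(n-D,\frac p{1-p}\Big)\Big\}.
\]

\begin{Theorem}\label{thm:valid}
For every $m$, TDC-JB is valid given $K$ over $\cM$. Hence it satisfies \eqref{eq:goal} in every monotone model.
\end{Theorem}
\begin{proof}
Fix $0<k<m$ with $P(K=k)>0$, and let $p=\delta_{k+1}$, which is positive by Lemma~\ref{lem:event}. Let $\nu_i=P(i\in N,L_i=1)$. Since true null labels are fair, $\nu_i\le\delta_i$.

Generate the top $k$ hypotheses independently as follows. Hypothesis $i$ is \emph{active} with probability $\delta_i/p\le1$. An active hypothesis is a decoy win with probability $p$ and a \emph{marked} target win with probability $p$. In all other cases the hypothesis is a false null target win. Finally, a marked target win is a true null with probability $\nu_i/\delta_i$. This reproduces the joint law of the labels and the true null target wins, and $V_k$ is at most the number $V^*$ of marked hypotheses.

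Condition on $K=k$, on the set of active hypotheses, whose size we call $n$, and on the labels beyond $k+\hmax$. This fixes $h$, $\eta$ and $D=b_k$. By Lemma~\ref{lem:event}, the top $k$ hypotheses remain independent of the later ones, and the following hold.

First, the decoy wins in the top $k$ form a uniformly chosen $D$-element subset of the active set. The $u$th active hypothesis, counted from the cutoff, has weight at most $a_u$ in $\hat p_-$. So $\hat p_-$ is stochastically at most $Y_-(n)$.

Second, the remaining labels below the cutoff are independent, with decoy probabilities at least $p$, conditioned on the increasing event $E_k$. By Harris' inequality, $\hat p_+$ is stochastically at least $Y_+(p)$.

Third, $V^*\sim\Bin(n-D,p/(1-p))$.

By the first two facts and independence, both probabilities in \eqref{eq:region} are valid p-values at this $(n,p)$. Thus $(n,p)\notin\cR$ with probability at most $\eta+(\gamma-2\eta)$. By the third fact, $V^*$ exceeds its $1-\eta$ quantile with probability at most $\eta$. Outside these two events $V\le V^*\le\bar V$.
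\end{proof}

To analyze the bound, write $\rho=D/n$. The mean of the binomial above is then $D\psi$, where
\[
\psi=\frac{p(1-\rho)}{\rho(1-p)}
\]
is the odds ratio of the introduction.

\begin{Lemma}\label{lem:crude}
If $0<K<m$ and $h\le D$, then $|\bar V-D\sup_{\cR}\psi|\le\sqrt{m/\eta}$, and every pair in $\cR$ satisfies
\[
\rho\ge\hat p_--(\eta h)^{-1/2},\qquad p-\rho\le\hat p_+-\hat p_-+(\eta h)^{-1/2}.
\]
\end{Lemma}
\begin{proof}
The variables $Y_-(n)$ and $Y_+(p)$ have means $\rho$ and $p$. Each has variance at most $\sum_ua_u^2/4\le1/(2h)$, because the indicators of a random subset are negatively correlated. The binomial has variance at most $m$, and $\gamma-2\eta\ge\eta$. All three claims now follow from Chebyshev's inequality.
\end{proof}

\section{Setting $h$}

In this section $\gamma<1/2$, so $z>0$. A wide window mistakes the natural growth of the decoy rate for a jump, and a narrow window is noisy. We balance the two by estimating that growth further down the ranking. Let $\hat p_1$ and $\hat p_2$ be the fractions of decoy wins in positions $(K+\hmax,K+2\hmax]$ and $(K+2\hmax,K+3\hmax]$. From now on
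\begin{equation}\label{eq:h}
h=\left\lceil\left(\frac{3z^2\,\hat p_1(1-\hat p_1)\,\hmax^2}{2(\hat p_2-\hat p_1)^2}\right)^{1/3}\right\rceil ,
\end{equation}
truncated to $[1,\hmax]$. If $K+3\hmax>m$ or $\hat p_1=\hat p_2$, we take $h=\hmax\wedge(m-K)$. This choice is covered by Theorem~\ref{thm:valid}.

\subsection{Runs with atypically many discoveries}

We compare TDC-JB with TDC-UB and TDC-SB. Their bands bound negative binomial variables of mean $d$ and variance $2d$, simultaneously for at most $m$ values of $d$ \cite{Ebadi}. By Bernstein's inequality and a union bound, both bands lie below $d+C\sqrt d\log m$. They are evaluated at some $d\le D+1\le\alpha T$, so both procedures satisfy
\begin{equation}\label{eq:UB}
\bar Q\le\alpha+C\,T^{-1/2}\log m .
\end{equation}

\begin{Theorem}\label{thm:track}
Consider a regular model and $x\in(x_*,1)$. Let $\lambda\in(0,1)$ solve $\int_0^xf_\lambda=\theta x$, where $f_\lambda=\lambda f/(1-f+\lambda f)$. If $k/m\to x$ and $P(K=k)>0$, then given $K=k$,
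\[
Q\to\alpha/\lambda\qquad\text{and}\qquad\QJB\to\alpha/\lambda\qquad\text{in probability.}
\]
For TDC-UB and TDC-SB, $P(Q\le\bar Q\mid K=k)\to0$.
\end{Theorem}
\begin{proof}
As $\lambda$ goes from $0$ to $1$, the integral increases strictly from $0$ to a value above $\theta x$, so $\lambda$ is well defined. Obtain $\tilde P$ by multiplying $\omega_1,\dots,\omega_k$ by the factor $\lambda_m$ for which $D_k$ has mean $b_k$. Then $\lambda_m\to\lambda$. By Corollary~\ref{cor:tilt}, $P$ and $\tilde P$ give $X$ the same law given $K=k$. By \eqref{eq:llt} and Lemma~\ref{lem:reg}(b), $\tilde P(K=k)$ is of order $m^{-1/2}$. So label events of $\tilde P$-probability $O(m^{-2})$ remain negligible given $K=k$.

We may therefore assume that \eqref{eq:hoef} holds with the means of $\tilde P$. By Hoeffding's inequality we may also assume that
\[
\Big|\sum_{i\le k}\{(1-X_i)\lambda_m\omega_i-X_i\}\Big|\le m^{2/3}.
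\]
Hence $\Omega/T\to\alpha/\lambda$, and \eqref{eq:post} under $P$ gives $Q\to\alpha/\lambda$. The last claim of the theorem follows from \eqref{eq:UB}.

Next, $\hat p_1\to f(x)$, so $h$ is at least of order $\hmax^{2/3}$, while $h=o(m)$. Note that
\begin{equation}\label{eq:sums}
\hat p_\pm=\pm\frac{2}{h(h+1)}\sum_{u=1}^h(D_{K\pm u}-D_K).
\end{equation}
Thus \eqref{eq:hoef} gives $\hat p_+\to f(x)$ and $\hat p_-\to f_\lambda(x)$. By Lemma~\ref{lem:crude}, pairs in $\cR$ satisfy $\rho\ge f_\lambda(x)-o(1)$ and $p-\rho\le f(x)-f_\lambda(x)+o(1)$. The function $1/(s(1-s))$ decreases on $(0,1/2]$, so for pairs with $p>\rho$,
\[
\log\psi=\int_\rho^p\frac{ds}{s(1-s)}\le\int_{f_\lambda(x)}^{f(x)}\frac{ds}{s(1-s)}+o(1)=\log(1/\lambda)+o(1).
\]
The other pairs have $\psi\le1$.

Conversely, take $p=f(x)$ and $n=\lfloor D/(f_\lambda(x)+\epsilon)\rfloor$ for a small $\epsilon>0$. Since $f_\lambda$ is nondecreasing with average $\theta$ on $[0,x]$, we have $D\le n\le K$ for large $m$. Both probabilities in \eqref{eq:region} tend to one, so this pair lies in $\cR$. Letting $\epsilon\to0$ gives $\sup_\cR\psi\to1/\lambda$, and Lemma~\ref{lem:crude} completes the proof.
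\end{proof}

\subsection{Typical runs}

Define
\[
t_*=\big(12z^2\beta/v^2\big)^{1/3}.
\]

\begin{Theorem}\label{thm:upper}
In a regular model, for every $t>2t_*/3$,
\[
\liminf P\big(\QJB\le\alpha(1+tm^{-1/3})\big)\ge\Phi\Big(\frac{3z}2\Big(\frac t{t_*}-1\Big)\Big).
\]
\end{Theorem}
\begin{proof}
Let $h_0=(3z^2vm^2/(2\beta^2))^{1/3}$ and $\sigma^2=8v/(3h_0)$. Direct calculation gives
\begin{equation}\label{eq:ident}
\frac{2\beta h_0}{3m}=\frac{z\sigma}2,\qquad \frac\sigma v=\frac{2t_*}{3z}\,m^{-1/3}.
\end{equation}
By \eqref{eq:hoef}, the random errors of $\hat p_1$ and $\hat p_2$ are $O_P(m^{-3/8}\sqrt{\log m})$, which is $o_P(\hmax/m)$. Hence $\hat p_1\to\delta_*$, $\ \hat p_2-\hat p_1=(1+o_P(1))\beta\hmax/m$, and $h/h_0\to1$ in probability.

We first find the law of the observed jump $J=\hat p_+-\hat p_-$. Let $k_0=\lfloor mx_*\rfloor$ and $\tilde D_k=D_k-ED_k$. By the functional central limit theorem, the process
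\[
(vh_0)^{-1/2}\big(\tilde D_{k_0+\lfloor sh_0\rfloor}-\tilde D_{k_0}\big),\qquad |s|\le2,
\]
converges to a two-sided Brownian motion $B$. By Lemma~\ref{lem:reg}(a), $(K-k_0)/h_0\to0$. So by \eqref{eq:sums}, the contribution of $\tilde D$ to $J$, divided by $2\sqrt{v/h_0}$, converges to $\int_0^1\{B(s)+B(-s)\}ds\sim N(0,2/3)$. The remaining contribution is
\[
\sum_ua_u(\delta_{K+u}-\delta_{K+1-u})=(1+o_P(1))\,\frac{2\beta h_0}{3m}.
\]
By \eqref{eq:ident}, $J/\sigma$ converges in distribution to $N(z/2,1)$. The same argument gives $\hat p_-\to\delta_*$.

Now consider the pairs in $\cR$ with $p>\rho$, since the others have $\psi\le1$. All error terms below are uniform over these pairs. By Lemma~\ref{lem:crude}, $\delta_*-o_P(1)\le\rho<p\le1/2$ and $p-\rho=o_P(1)$. Consequently $r=\sqrt{v/(\rho(1-\rho))}$ satisfies $2\sqrt v\le r\le1+o_P(1)$.

By \cite{DF}, $h$ draws without replacement from an urn of $n$ balls of two colors are within total variation distance $4h/n$ of draws with replacement. Here $h/n\le h/D\to0$. Since $\sum_ua_u^2\sim4/(3h)$, the Berry--Esseen theorem shows that $Y_+(p)-Y_-(n)$ is uniformly asymptotically normal, with mean $p-\rho$ and standard deviation $\sigma/r$. The second condition in \eqref{eq:region} therefore gives $p-\rho\le J+(z+o_P(1))\sigma/r$, and so
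\[
\psi-1=\frac{p-\rho}{\rho(1-p)}
\le\frac\sigma v\Big(r^2\frac J\sigma+rz+o_P(1)\Big)
\le\frac\sigma v\Big(\Big(\frac J\sigma\Big)_++z+o_P(1)\Big).
\]
We have $D\le\alpha T$ and $\sqrt{m/\eta}/T=o_P(m^{-1/3})$. Lemma~\ref{lem:crude} and \eqref{eq:ident} now yield
\[
m^{1/3}\big(\QJB/\alpha-1\big)\le\frac{2t_*}{3z}\big((J/\sigma)_++z\big)+o_P(1),
\]
and the claim follows from the limit law of $J/\sigma$.
\end{proof}

\section{Optimality of the jump bound}

Raising all the odds above the cutoff cannot be detected, but it can break monotonicity at the cutoff. Flattening the odds near the cutoff repairs this, and only the repair is visible in the data. The next theorem computes how visible it is. It holds for every $\gamma\in(0,1)$.

\begin{Theorem}\label{thm:lower}
If $\bar Q$ is valid given $K$ over $\cM\cap\cI$, then in every regular model and for every $t>0$,
\[
\limsup P\big(\bar Q\le\alpha(1+tm^{-1/3})\big)\le\Phi\Big(\sqrt{v^2t^3/(12\beta)}-z\Big).
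\]
\end{Theorem}
\begin{proof}
Fix $t'>t$, put $\epsilon=t'm^{-1/3}$, and let $F=\{K=k\}$ be typical. Here $\hmax=\lceil k^{3/4}\rceil$. Define $P'$ by
\[
\omega_i'=\begin{cases}(e^\epsilon\omega_i)\wedge(e^{\epsilon/2}\omega_k), & i\le k,\\ \omega_i\vee(e^{\epsilon/2}\omega_k), & i>k.\end{cases}
\]
These odds are nondecreasing, and they are at most one for large $m$ because $\ell<1$. Thus $P'\in\cM\cap\cI$. We can write $\omega_i'=e^{\epsilon+g_i}\omega_i$ for $i\le k$ and $\omega_i'=e^{g_i}\omega_i$ for $i>k$, where
\[
|g_i|=\big(\epsilon/2-|\log(\omega_i/\omega_k)|\big)_+ .
\]
Uniformly for $|u|\le\hmax$ we have $\log(\omega_{k+u}/\omega_k)=(1+o(1))\beta u/(vm)$. Hence, for large $m$, $g_i=0$ unless $|i-k|<\hmax$, and
\[
\sum_ig_i^2\,\delta_i(1-\delta_i)\sim2v\int_0^\infty\Big(\frac\epsilon2-\frac{\beta u}{vm}\Big)_+^2du=\frac{v^2t'^3}{12\beta}=:\tau^2 .
\]

On $F$ we have $\Omega'\ge e^\epsilon\Omega-(e^\epsilon-1)\hmax$. With $q=\alpha(1+tm^{-1/3})$, it follows that on $F\cap G$,
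\[
\Omega'-qT\ge(t'-t)\alpha Tm^{-1/3}-O(m^{3/5}).
\]
This is of order $m^{2/3}$, which verifies condition (i) of Lemma~\ref{lem:NP}.

We turn to (ii). By Corollary~\ref{cor:tilt},
\[
\Lambda_m=\frac{e^\Gamma}{E(e^\Gamma\mid F)},\qquad\text{where }\ \Gamma=\sum_ig_i(X_i-\delta_i).
\]
Unconditionally, $\Gamma$ converges to $N(0,\tau^2)$ by Lindeberg's theorem. We show that conditioning on $F$ does not change this limit.

Let $p_0$ be the probability mass function of $D_{k-\hmax}$. By Lemma~\ref{lem:event}, the law of $(X_i)_{i>k-\hmax}$ given $F$ has density
\[
R=\frac{p_0\big(b_k-(D_k-D_{k-\hmax})\big)}{P(D_k=b_k)}\cdot\frac{1_{E_k}}{P(E_k)}
\]
with respect to its unconditional law. The variances of $D_k$ and $D_{k-\hmax}$ are of order $m$, and their ratio tends to one. Also $b_k-ED_k=O(\sqrt m)$, and $D_k-D_{k-\hmax}$ is within $o_P(\sqrt m)$ of its mean. By \eqref{eq:llt}, the first factor of $R$ is bounded and tends to one in probability. The second factor is bounded by Lemma~\ref{lem:reg}(b).

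Let $E_k'$ be the event that the first $r=\lceil\log m\rceil$ constraints of $E_k$ hold, and let $R'=1_{E_k'}/P(E_k')$. By \eqref{eq:drift}, $P(E_k'\setminus E_k)\to0$, so $E|R-R'|\to0$. Deleting the terms $k<i\le k+r$ changes $\Gamma$ by at most $r\epsilon\to0$ and makes it independent of $R'$. Hence $\Gamma$ converges to $N(0,\tau^2)$ given $F$.

By Hoeffding's lemma, $E(e^{2\Gamma}\mid F)\le(\sup R)\exp(\sum_ig_i^2/2)$, which is bounded. So $E(e^\Gamma\mid F)\to e^{\tau^2/2}$, and (ii) holds with $\Lambda=e^{\tau Z-\tau^2/2}$ for a standard normal $Z$. Since $E(\Lambda1_{\{Z\le\tau-z\}})=\gamma$, Lemma~\ref{lem:NP} gives the upper limit $\Phi(\tau-z)$. Let $t'\downarrow t$.
\end{proof}

For $\gamma<1/2$, the right side in Theorem~\ref{thm:lower} is below $1/2$ when $t<t_*$, and the right side in Theorem~\ref{thm:upper} is above $1/2$ when $t>t_*$. This gives the following.

\begin{Corollary}\label{cor:sharp}
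Let $\gamma<1/2$. In every regular model, any bound that satisfies \eqref{eq:goal} over $\cM$ has median at least $\alpha\{1+(t_*-o(1))m^{-1/3}\}$. The median of TDC-JB is $\alpha\{1+(t_*+o(1))m^{-1/3}\}$.
\end{Corollary}

The failure in Theorem~\ref{thm:track} is thus not specific to two procedures.

\begin{Corollary}
If $\bar Q\le\alpha+o_P(m^{-1/3})$ in some regular model, then the infimum of $P(Q\le\bar Q\mid K=k)$ over $P\in\cM$ and attainable $k$ tends to zero.
\end{Corollary}
\begin{proof}
Otherwise, along a subsequence, $\bar Q$ is valid given $K$ at some level $\gamma'<1$. Theorem~\ref{thm:lower} at level $\gamma'$ then keeps $P(\bar Q\le\alpha(1+m^{-1/3}))$ away from one along that subsequence, a contradiction.
\end{proof}

\section{Conditioning on less, and on more}

\subsection{The rounded cutoff}\label{sec:round}

Monotonicity can be dropped if the cutoff is given only approximately. For an integer $w\ge1$ let $K_w=w\lfloor(K-1)/w\rfloor$, so that $K_w<K\le K_w+w$. For a multiple $j\ge0$ of $w$, put $\xi_i=b_i-(D_i-D_j)$ for $j\le i\le m$, and
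\[
d_+=\max_{i>j}\xi_i,\qquad d_-=\max_{i>j+w}\xi_i ,
\]
where an empty maximum is $-\infty$. These depend only on the labels beyond $j$, and
\[
\{K_w=j\}=\{d_-<D_j\le d_+\}.
\]
When $K_w=j$, let $Z_n\sim\Bin(n,1/2)$, and let $\bar n$ be the largest $n\in[D_j,j]$ for which
\[
\pi(n):=P^*(Z_n\le D_j\mid d_-<Z_n\le d_+)>\gamma .
\]
It exists because $\pi(D_j)=1$. Our ``truncated binomial'' bound, TDC-TB, is $\QTB=(\bar n-D_j+T-T_j)/T$, with $\QTB=0$ if $K=0$.

\begin{Lemma}\label{lem:unif}
In a regular model, let $w\to\infty$ with $w=o(\sqrt m)$, and let $F=\{K_w=j\}$ be typical. Then $|D_j-b_j|\le w$ and $d_+\le D_j+2w$ on $F$. Given $F$, the vector $(d_+-b_j,\,d_--b_j,\,D_j-b_j)/(\mu w)$ converges in distribution to $(0,-1,U-1)$, with $U$ uniform on $(0,1)$.
\end{Lemma}
\begin{proof}
The sequence $\xi_i$ starts at $b_j$ and moves by at most one per step, so $d_-\ge b_j-w-1$. If $d_+>d_-$, then $d_+$ is attained at some $i\le j+w$. Hence every integer in $(d_-,d_+]$ is within $w$ of $b_j$, which gives the first claim.

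Unconditionally, \eqref{eq:drift} gives $d_+=\xi_j+O_P(1)$ and $d_-=\xi_{j+w}+O_P(1)$. By the law of large numbers, $\xi_{j+w}=b_j-\mu w+o_P(w)$. By \eqref{eq:llt}, $P(D_j=d)$ is constant over $|d-b_j|\le w$ up to a uniform factor $1+o(1)$. Up to that factor, conditioning on $F$ reweights the later labels by $(d_+-d_-)/w$ and then makes $D_j$ uniform on $(d_-,d_+]$. The weight is bounded and tends to $\mu$ in probability, so the limits of $d_\pm$ are unchanged.
\end{proof}

\begin{Theorem}\label{thm:TB}
For all $m$ and $w$, TDC-TB is valid given $K_w$ over $\cC$. In a regular model with $w\to\infty$ and $w=o(\sqrt m)$, every bound that is valid given $K_w$ over $\cI$ satisfies, for all $t>0$,
\[
\limsup P\big(\bar Q\le\alpha(1+t/w)\big)\le\Psi(\mu t),\qquad \Psi(y)=\frac{\log\{1+\gamma(e^y-1)\}}y .
\]
For TDC-TB the probability converges to $\Psi(\mu t)$ for all $t>0$.
\end{Theorem}
\begin{proof}
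\emph{Validity.} Fix $j$, and condition on $N$, on the false null labels and on the labels beyond $j$. Then $n=V_j+D_j$ is fixed, and $V_j\sim\Bin(n_0,1/2)$ for some $n_0\le n$. The ratio $P(D_j=d)/P(Z_n=d)$ is proportional to $\binom{n_0}{n-d}/\binom n{n-d}$, which is nondecreasing in $d$. So $D_j$ is stochastically at least $Z_n$ after both are truncated to $(d_-,d_+]$, and $\pi(n)$ is a valid p-value given $K_w=j$. If $\pi(n)>\gamma$, then $\bar n\ge n$ and $V\le V_j+T-T_j\le T\QTB$.

\emph{Lower bound.} Let $F=\{K_w=j\}$ be typical and let $t'>t$. Obtain $P'$ by multiplying $\omega_1,\dots,\omega_j$ by $\lambda=1+t'/w$. For large $m$ this model is in $\cI$, and $\Omega'\ge\lambda\Omega-t'$ on $F$. So condition (i) of Lemma~\ref{lem:NP} holds with $q=\alpha(1+t/w)$ and $r_m=m^{3/4}w^{-1/2}$.

The density $\Lambda_m$ is proportional to $\lambda^{D_j-b_j}$, which is bounded on $F$. By Lemma~\ref{lem:unif}, $\Lambda_m$ converges to $\Lambda=ye^{yU}/(e^y-1)$ with $y=\mu t'$. As $E(\Lambda1_{\{U\le\Psi(y)\}})=\gamma$, Lemma~\ref{lem:NP} gives the upper limit $\Psi(\mu t')$. Let $t'\downarrow t$.

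\emph{Attainment.} Now let $0<t'<t$ and $\lambda=1+t'/w$, and again work on a typical $F$. If $n\ge(1+\lambda)(D_j+2w+1)$, then
\[
\frac{P^*(Z_n=d+1)}{P^*(Z_n=d)}=\frac{n-d}{d+1}\ge\lambda\qquad\text{for } 0\le d\le d_+ .
\]
For all such $n$ it follows that $\pi(n)\le(\lambda^{D_j-d_-}-1)/(\lambda^{d_+-d_-}-1)$. By Lemma~\ref{lem:unif}, the right side is at most $\gamma$ with limiting probability $\Psi(\mu t')$. In that case $T\QTB\le\lambda D_j+O(w)\le\lambda\alpha T+O(w)$. Since $w^2=o(T)$, this gives $\QTB\le\alpha(1+t/w)$ for large $m$. Let $t'\uparrow t$.
\end{proof}

Since $\Psi(y)\to1$ as $y\to\infty$, any resolution $w$ in this range, however slowly it grows, removes the obstacle of Theorem~\ref{thm:imp}.

\subsection{The list of discoveries}

The reported list determines $T$, and hence $K$ and $L_1,\dots,L_K$. For $0<K<m$, let $\bar p$ be the $1-\gamma/2$ Clopper--Pearson upper limit for the decoy rate, computed from the $\hmax\wedge(m-K)$ labels just below the cutoff and capped at $1/2$. Let $T\bar Q^{\mathrm L}$ be the $1-\gamma/2$ quantile of $\Bin(T,\bar p/(1-\bar p))$. Set $\bar Q^{\mathrm L}=0$ if $K=0$ and $\bar Q^{\mathrm L}=1$ if $K=m$.

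\begin{Theorem}\label{thm:list}
The bound $\bar Q^{\mathrm L}$ is valid given the list over $\cM$, and $\bar Q^{\mathrm L}\to\ell$ in probability in every regular model. Every bound that is valid given the list over $\cM$ satisfies $\limsup P(\bar Q\le q)\le\gamma$ for all $q<\ell$ in every regular model.
\end{Theorem}
\begin{proof}
Condition on a list with cutoff $0<k<m$, and let $p=\delta_{k+1}$. Then $V$ is stochastically at most $\Bin(T,p/(1-p))$. The later labels are conditioned only on $E_k$, so Harris' inequality gives $P(\bar p<p\mid\text{list})\le\gamma/2$. This proves validity. In a regular model $\bar p\to\delta_*$ by \eqref{eq:hoef} and Lemma~\ref{lem:reg}(a), so $\bar Q^{\mathrm L}\to\ell$.

For the last claim, take a typical list and obtain $P'$ by raising $\omega_1,\dots,\omega_k$ to $\omega_k$. This model is monotone, $\Omega'=\omega_kT$, and the law of $X$ given the list is unchanged. Lemma~\ref{lem:NP} applies with $\Lambda\equiv1$.
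\end{proof}

Given the list itself, what can be certified is therefore the local FDR at the cutoff, which exceeds $\alpha$. This is one more reason to report error rates at the boundary of the list, such as the one controlled by Soloff's local knockoff filter \cite{Sol}.

\section{Discussion}

TDC uses its decoy count to choose the cutoff, and that count cannot then certify the FDP conditionally on the outcome. In monotone models the positions of the decoys near the cutoff can. TDC-JB leaves the reported list as it is, needs no additional decoys, and remains valid under any selection based on the number of discoveries.

The constant in Corollary~\ref{cor:sharp} is moderate. For a regular model with $f(x)=cx^\nu$ we have $D\sim m\delta_*x_*/(\nu+1)$, so the optimal relative excess is asymptotically
\[
\left(\frac{12z^2\nu}{(\nu+1)(1-\delta_*)^2D}\right)^{1/3}.
\]
With $\alpha=0.01$, $\gamma=0.05$ and $\nu=4$ this is about $3.1D^{-1/3}$. For $100{,}000$ discoveries the leading term corresponds to a bound near $1.3\%$, whereas the limit given the whole list is $\ell\approx5.2\%$. These figures come from the asymptotic formulas. We have not evaluated the procedures on simulated or real data.

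Our results have limits. We treated a single decoy. TDC-JB relies on independence and monotonicity, which the knockoff construction does not guarantee, while TDC-TB needs only the competition assumption. Neither protects against selection based on the bound itself. Nor do our results cover choosing among decoy databases that are searched against the same target data, since such runs are dependent. Whether the jump at the cutoff can correct for that choice as well is a natural next question.

\end{document}
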